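# The Cost of Symbolic References in Path Merging: Tight Trade-offs for Loop-Free Regions with Opaque Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Path merging replaces a branching code region by a straight-line, heap-free summary. The recent soundness proof for Java Ranger requires the references in the region to be concrete. An executor that meets a symbolic reference can enumerate its targets inside the summary, fork, or guess values with prophecy variables and constrain them later.

We determine the worst-case trade-off among these options, up to polylogarithmic factors. We treat loop-free regions without allocation whose methods are pure and opaque, so that a summary must be correct for every implementation of them. Consider regions of size $n=N\,\mathrm{polylog}\,N$, and allow $N^{\varphi N}$ paths. With $N$ field accesses on $N$ cells, direct calls, words of at least $30\log n$ bits and $\beta N\log N$ prophecy bits, the optimal summary size is $N^{2-\beta-\varphi}$ for $\beta+\varphi\le1$. With virtual calls, suppose that the per-method call bounds sum to $N$ and that words have at least $\log^2 n$ bits. If prophecy covers a fraction $\rho\le 1/2$ of the argument bits, plus $O(n\log n)$ control bits, the optimal number of inlined calls is $N^{\max(1,\,2-2\rho-\varphi)}$. The lower bounds allow a summary to reorder calls and encode its data.

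## 1 Introduction

Symbolic execution analyzes a program by running it on unknown inputs and passing the resulting constraints to a solver. Its main obstacle is the number of paths. Path merging [2, 3] reduces that number by describing all paths through a region with one summary.

Hussein et al. [1] formalize the transformations by which Java Ranger (JR) builds such summaries. Two of them deal with objects: Field SSA eliminates heap accesses, and method inlining eliminates dynamic dispatch. Both apply only after a reference has been resolved to a concrete object. When resolution fails, JR returns to exploring paths separately. Their case study shows why the restriction is delicate: JR once processed a later field access ahead of an unresolved earlier one, and produced a wrong summary.

The restriction can be lifted in three ways. A summary can test every possible target of every reference, which takes quadratic size. The executor can fork on the targets, which takes exponentially many paths. Finally, a summary can work out of order soundly, by using a *prophecy variable* for a value it has not yet computed and checking that value later. The question is whether some better transformation avoids all three costs.

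We show that none does, and we find the optimal trade-offs. Our regions are loop-free and allocate no objects. Their methods are pure and opaque, so inlining a method means placing one uninterpreted call in the summary. For regions of size $n=N\,\mathrm{polylog}\,N$, the following worst-case bounds are tight up to polylogarithmic factors.

1. **Fields** (Theorems 6.1 and 6.2). Suppose that a region has only direct calls and $N$ field accesses on $N$ cells, and that words have at least $30\log n$ bits. With $N^{\varphi N}$ paths and $\beta N\log N$ prophecy bits, where $\beta+\varphi\le1$, the summary size is $N^{2-\beta-\varphi}$.

2. **Virtual calls** (Theorems 7.2 and 7.3). Suppose that each method has a known bound on its calls per execution, that these bounds sum to $N$, and that words have at least $\log^2 n$ bits. Allow $N^{\varphi N}$ paths, $O(n\log n)$ prophecy bits for control, and prophecy for a fraction $\rho\le1/2$ of the argument bits. Then the number of inlined calls is $N^{\max(1,\,2-2\rho-\varphi)}$.

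By the first result, the quadratic cost of expanding symbolic accesses into $\gamma$-expressions is unavoidable without forks or prophecy. Moreover, one prophecy bit is worth one doubling of the number of paths. Dispatch behaves differently. A single near-linear summary must guess about half of all argument bits, and half is enough.

Section 2 illustrates the problem, and Section 3 discusses earlier work. Section 4 defines regions and summaries. Section 5 develops the tools shared by the lower bounds. Sections 6 and 7 each give a transformation, prove it exact, and prove it optimal. Section 8 states the limitations.

## 2 Overview

### 2.1 Symbolic Field Accesses

In the following region, each reference depends on the value read just before it.

```java
for (i = 1; i <= N; i++) {          // unrolled
  z = next_i(t, /* earlier results */);
  t = z.f;
}
```

With $N$ possible objects, each read becomes a chain of $N$ $\gamma$-expressions. Our field transformation divides the heap into segments. A fork or a prophecy variable announces the segment that each access will use. A routing network delivers that segment, and the access scans it alone.

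For the lower bound, we show that a short stretch of a summary can produce the contents of only a few heap cells, however it encodes them. A small summary must therefore know much about each reference in advance.

### 2.2 Symbolic Receivers

The next region runs $N$ different handlers, each at most once, in an order chosen by the input.

```java
for (i = 1; i <= N; i++)            // unrolled
  if (!z_i.used) {
    z_i.used = true;
    y_i = z_i.run(/* earlier results */);
  }
```

Inlining every handler at every site makes $N^2$ copies. One copy of each suffices if all arguments are guessed. Our inlining transformation lies between these extremes. It schedules calls in a small number of rounds and guesses only the arguments that the schedule needs too early. It then replays the region in program order to check the schedule. This check excludes the stale values that caused the bug in [1].

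For the lower bound, we count the evaluation orders that need few guesses. A small summary offers too few such orders to serve all assignments of handlers to sites.

## 3 Related Work

Kuznetsov et al. [4] choose merges by estimating their effect on solver queries. Porncharoenwase et al. [5] and Hussein et al. [1] prove merging correct. These works do not give lower bounds over all summaries.

Several points on our trade-off curves are known. Kapus and Cadar [6] fork between memory segments and merge within a segment. Lal and Qadeer [7] share inlined bodies between mutually exclusive calls. Prophecy variables are due to Abadi and Lamport [8], and Lal and Reps [9] use guessed values to reorder execution. Guessing a complete trace and checking it by sorting or routing gives near-linear encodings [10, 11]. Our transformations build on these ideas. We know of no earlier lower bounds that match them across the intermediate range.

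The closest lower bound for fields is the memory-hardness of scrypt [12]. It shows, in the random oracle model, that answering an unpredictable lookup quickly requires storing many values. We use its idea of running a computation on all possible challenges. We must additionally handle guesses that depend on the entire execution, and account for them bit by bit. Tri-state circuits [13] avoid quadratic cost through a data-dependent evaluation order, which straight-line summaries do not have. For calls without forks or guesses, the corresponding fact is that a common supersequence of all permutations has quadratic length [14].

Our schedule combines the depth-reduction labelling of Erdős, Graham and Szemerédi [15] and Valiant [16] with a random ordering. Our hard graph has random edges at every scale, as in [17]. Work on depth-robust graphs [15, 17, 18] bounds the longest path that survives deletions. Here we need to count almost-topological orders, which we do with a classical symmetrization identity [19]. Lemma 5.4 adapts the prediction argument of pebbling reductions [20], and Corollary 5.3(b) adapts an argument from sortedness testing [21].

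## 4 Semantics of Regions and Summaries

### 4.1 Supported Features and Grammar

Values are $w$-bit words, and $V$ is the set of words. We write $\log$ for the base-2 logarithm and $[N]$ for $\{1,\dots,N\}$. Regions have the grammar

$$
\begin{aligned}
s ::={}& \mathit{skip}\mid x:=y\mid x:=v\mid s;s\mid \mathit{if}\ x\ \mathit{then}\ s\ \mathit{else}\ s\\
&\mid \mathit{get\_field}(x,z,f)\mid \mathit{put\_field}(z,f,x)\mid \vec y:=h(\vec x)\mid \mathit{invoke}(\vec y,z,g,\vec x).
\end{aligned}
$$

Here $v$ is a constant, and arguments are variables or constants. Variables may be reassigned. A condition holds when it is nonzero.

The objects are $1,\dots,R$, and a word denotes the object congruent to it modulo $R$. A *cell* is a pair of an object and a field. A *store* assigns a word to every variable and cell. The initial store is arbitrary, so references are symbolic.

A *direct call* $\vec y:=h(\vec x)$ names its method. A *virtual call* runs the method $\Theta(r,g)$, where $r$ is the object denoted by $z$ and $\Theta$ is a fixed dispatch table. Each method has a fixed number of arguments and at least one result. An *interpretation* $I$ assigns to each method a total function on words of that type. Arithmetic in a region is expressed by direct calls.

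We write $[\![s]\!]_I(\delta)$ for the store obtained by executing $s$ from $\delta$. The parameter $n\ge2$ bounds the total size of the text, the store and $\Theta$. Throughout, $w\ge30\log n$.

### 4.2 Summaries

Fix a set of at most $2^w$ total word operators, each with at most three operands. It contains the usual arithmetic, comparison and bitwise operators. It also contains $\gamma(e,x,y)$, which is $x$ if $e\ne0$ and $y$ otherwise. The set is otherwise arbitrary.

A *summary* is a straight-line program in SSA form. Each statement applies an operator or directly calls a method of the region. An operand is a constant, a word of the initial store, a previously defined variable, or a prophecy variable. Each prophecy variable has a declared width, and the sum of these widths is the number of *prophecy bits*. The summary designates one operand as its *constraint* and others as its final store. Its *size* is the length of its text.

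A *case* is a summary whose prophecy variables have been replaced by values. It *accepts* if its constraint evaluates to a nonzero word.

**Definition 4.1.** A family of summaries is an *exact cover* of $s$ if, for all $I,\delta,\delta'$, we have $[\![s]\!]_I(\delta)=\delta'$ if and only if some case accepts under $I$ and $\delta$ with final store $\delta'$.

The summaries of a cover represent the paths that remain after merging. A cover with $F$ summaries, each with at most $b$ prophecy bits, has at most $F2^b$ cases.

### 4.3 Details Common to Both Transformations

Both transformations *linearize* the region in the usual way. They traverse its text while keeping a current word for each variable and a guard $e$, initially 1. On entry to a conditional on $x$, its branches receive the guards $\gamma(x,e,0)$ and $\gamma(x,0,e)$. An assignment of $y$ to $x$ makes $\gamma(e,y,x)$ the current word of $x$. A statement is *active* if its guard is nonzero.

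We also need two standard constructions.

**Lemma 4.2 (Lookup).** Consider a sequence of $M$ records, each of which reads a key or writes a value to a key. With $O(M\log^2M)$ operator statements, every read can be given the value of the latest earlier write to its key, or 0 if there is none.

*Proof.* Sort the records by key and position with Batcher's network [22]. In one pass, carry the latest written value forward, resetting it to 0 whenever the key changes. Sort back by position. ∎

A *port* of a straight-line computation is either a *source*, which offers a computed word, or a *sink*, which needs one. Ports are numbered from 1 in program order.

**Lemma 4.3 (Routing).** Suppose that there are $M$ ports, and that a word called the *name* of each sink is available at the start. With $O(M\log^3M)$ additional statements, each sink receives the value of the source it names if that source precedes it, and 0 otherwise.

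*Proof.* Split the ports into two halves. Between the halves, insert one lookup in which the sources of the first half write under their numbers and the sinks of the second half read under their names. Recurse within both halves. Each sink takes the bitwise disjunction of its answers. A source and a later sink meet in exactly one lookup, which lies between them. ∎

## 5 Details Common to Both Lower Bounds

### 5.1 Counting Evaluation Orders

For a linear order $\prec$ on $[N]$, call a pair $u<v$ *inverted* if $v\prec u$. Define

$$\mathrm{inv}(\prec)=\sum_{u<v,\ v\prec u}\frac1{v-u}.$$

**Lemma 5.1.** For $N\ge3$, we have $\sum_\prec e^{-2\,\mathrm{inv}(\prec)}\le(7\ln N)^N$.

*Proof.* For distinct reals $x_1,\dots,x_N$ and any real $c$,

$$\sum_\prec\ \prod_{u\prec v}\Big(1+\frac c{x_v-x_u}\Big)=N!.\tag{1}$$

To see this, multiply the left side by the Vandermonde product $\prod_{u<v}(x_v-x_u)$. The result is an antisymmetric polynomial of degree at most $\binom N2$, hence a constant multiple of that product. Scaling all $x_u$ to infinity shows that the constant is $N!$.

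Take $x_u=u$ and $c=1-1/\ln N$. A pair at distance $j$ contributes $1-c/j>0$ if it is inverted, and $1+c/j$ otherwise. By Bernoulli's inequality and telescoping, the term of the natural order satisfies

$$\prod_{u<v}\Big(1+\frac c{v-u}\Big)\ge\prod_{u<v}\Big(1+\frac1{v-u}\Big)^c=(N!)^c.$$

Dividing (1) by this term gives

$$\sum_\prec\ \prod_{u<v,\ v\prec u}\frac{v-u-c}{v-u+c}\le(N!)^{1-c}\le e^N.\tag{2}$$

A factor at distance 1 is at least $1/(2\ln N)$. A factor at distance $j\ge2$ is at least $(j-1)/(j+1)\ge\exp(-2/j-1/j^3)$. There are fewer than $N$ pairs at each distance, and $\sum_{j\ge2}j^{-3}<1/4$. Each product in (2) is therefore at least

$$e^{-2\,\mathrm{inv}(\prec)}\,(2e^{1/4}\ln N)^{-N}.$$

The lemma follows because $2e^{5/4}<7$. ∎

From now on $N$ is sufficiently large, and

$$Z=\sum_{j=1}^N 1/j,\qquad d=\lceil Z^5\rceil .$$

In a directed multigraph on $[N]$, an edge $u\to v$ is a *back edge* of $\prec$ if $v\prec u$. Let $\mathrm{back}(\prec)$ be the number of back edges.

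**Lemma 5.2.** There is a multigraph $\Gamma$ on $[N]$, with all edges directed from smaller to larger vertices, in-degrees at most $d$ and out-degrees at most $2d$, such that every order satisfies

$$\mathrm{inv}(\prec)\le\frac Zd\,\mathrm{back}(\prec)+\frac NZ.$$

*Proof.* Each vertex $v$ makes $d$ independent trials. A trial picks $j\in[N]$ with probability $1/(jZ)$, and adds the edge $v-j\to v$ if $j<v$.

For a fixed order, $\mathrm{back}(\prec)$ is a sum of $Nd$ independent indicators, with mean $(d/Z)\,\mathrm{inv}(\prec)$. By Hoeffding's inequality, it falls more than $Nd/Z^2$ below its mean with probability at most $\exp(-2Nd/Z^4)\le N^{-2N}$. Each out-degree has mean at most $d$, so by the Chernoff bound it exceeds $2d$ with probability at most $e^{-d/3}$. A union bound over the $N!$ orders and the $N$ vertices completes the proof. ∎

Fix such a graph $\Gamma$.

**Corollary 5.3.**

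(a) At most $e^{2ZB/d}(20\ln N)^N$ orders have $\mathrm{back}(\prec)\le B$.

(b) If $\mathrm{back}(\prec)\le Nd/Z^2$, then $\prec$ agrees with the natural order outside a set $U$ of at most $8N/Z$ vertices.

*Proof.* Part (a) follows from Lemmas 5.1 and 5.2, since $7e^{2/Z}\le20$.

For (b), we have $\mathrm{inv}(\prec)\le2N/Z$. Charge the weight $1/(v-u)$ of each inverted pair to both of its vertices. Let $U$ contain the vertices with total charge at least $1/2$, so that $|U|\le8N/Z$. If $u<v$ is inverted, then every vertex between them is inverted with $u$ or with $v$. The charges of $u$ and $v$ thus sum to at least $(v-u+1)/(v-u)>1$, and one of them lies in $U$. ∎

### 5.2 Out-of-Order Calls Need Prophecy

Both hard regions have call sites $1,\dots,N$ that are *wired by* $\Gamma$. For $j\le d$, the $j$-th argument of site $v$ is a result of the tail of its $j$-th incoming edge, or 0 if there is no such edge. Distinct edges leaving a site use distinct results among its first $2d$. Every result is stored in its own variable, which is never overwritten.

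A *planting* fixes an initial store and distinct methods $h_1,\dots,h_N$. In Section 6 it also fixes one extra argument and one extra result for each site. Given $X=(X_1,\dots,X_N)$ with $X_v\in V^{2d}$, let $q_v$ be the call of $h_v$ whose first $d$ arguments are taken from $X$ according to $\Gamma$, followed by the extra argument if there is one. The *planted interpretation* returns $X_v$ on $q_v$, followed by the extra result if there is one. It returns zeros on all other calls. We require that, for every $X$, site $v$ executes $q_v$ under this interpretation.

**Lemma 5.4.** Fix a planting and an exact cover with at most $C$ cases, each containing at most $S$ calls.

(a) Every accepting case makes all the calls $q_v$.

(b) For an accepting case, order $[N]$ by the first occurrences of the $q_v$. With probability at least $7/8$ over a uniform $X$, the order of every accepting case satisfies

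$$\mathrm{back}(\prec)\le(\log C+N\log S+3)/w.$$

*Proof.* (a) Suppose that an accepting case omits $q_v$, and change the interpretation at $q_v$ alone. The run of the case is unchanged. In the region, the earlier sites call other methods, so site $v$ still executes $q_v$ and now stores a different result. This contradicts exactness.

(b) Fix a case and an injection $p:[N]\to[S]$. Define a simulated run of the case as follows. Call number $p(v)$ returns the planted result of site $v$. Any other call that repeats the method and arguments of an earlier call returns the result of the earliest such call. All remaining calls return zeros. The simulation does not use $X_u$ before call $p(u)$.

Order $[N]$ by $p$. Let $E$ be the event that, for every back edge $u\to v$, the corresponding argument of call $p(v)$ equals the corresponding word of $X_u$. Expose the $X_u$ in the order given by $p$. Each back edge prescribes a separate word of $X_u$ before that word is exposed. Hence $\Pr[E]\le2^{-w\,\mathrm{back}(\prec)}$.

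If $p$ lists the first occurrences in the actual run, then the simulation coincides with that run and $E$ holds. A union bound over the at most $CS^N$ choices of a case and $p$ gives the claim. ∎

## 6 $TR_F$: Field Transformation for Symbolic References

This transformation takes a region without virtual calls that has $N\ge1$ field accesses and $m$ cells. Let $\beta,\varphi\ge0$ with $\beta+\varphi\le1$, and put

$$G_1=\lfloor N^\varphi\rfloor,\qquad G_2=2^{\lfloor\beta\log N\rfloor},\qquad q=\lceil m/(G_1G_2)\rceil.$$

Divide the cells into $G_1G_2$ segments of $q$ cells, padding with dummy cells. The transformation has three steps.

1. **Announce.** Access $i$ is assigned the segment $k_i=k_i'G_2+k_i''$. The cover has one summary for each choice of the constants $k_1',\dots,k_N'\in\{0,\dots,G_1-1\}$. Each $k_i''$ is a prophecy variable of $\log G_2$ bits.

2. **Route.** The initial cells are sources. Each access has $q$ sinks followed by $q$ sources. Its sinks name the sources of the latest earlier access assigned the same segment, or the initial segment if there is none. The final cells are sinks, named by the same rule. One lookup on the $k_i$ computes these names at the start, and Lemma 4.3 connects the ports.

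3. **Scan.** Linearize the region. Each direct call is made unconditionally, and its results are assigned under its guard. A read selects among its $q$ sinks with a chain of $\gamma$-expressions. An active write replaces the addressed word, using one $\gamma$-expression per word. All other words pass unchanged to the sources of the access. The constraint states that every active access addresses a cell in its assigned segment.

### 6.1 The Field Transformation is Exact

**Theorem 6.1.** For a region without virtual calls, $TR_F$ produces an exact cover with at most $N^{\varphi N}$ summaries. Each has at most $\beta N\log N$ prophecy bits and size

$$O\big((n+mN^{1-\beta-\varphi})\log^3n\big).$$

*Proof.* Consider the following invariant along the text. The guards and current variable words agree with the concrete execution, and the latest sources of each segment hold its concrete contents. Assignments, conditionals, calls and inactive accesses preserve this invariant. An active access preserves it if its cell lies in its assigned segment.

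Every accepting case therefore yields the correct final store. Conversely, assign to each executed access the segment that it really uses. Then the invariant holds throughout, and the case accepts.

There are $G_1^N$ summaries, each with $N\log G_2$ prophecy bits. There are $O(Nq+m)$ ports, and $G_1G_2\ge N^{\beta+\varphi}/4$. The size bound follows from Lemma 4.3. ∎

### 6.2 The Field Transformation is Optimal

**Theorem 6.2.** For all large $N$ there is a region of size $n=\Theta(N\log^5N)$, with $N$ cells, $N$ field reads and only direct calls, that has the following property for all $w\ge30\log n$ and $\beta,\varphi\ge0$ with $\beta+\varphi\le1$. Every exact cover with at most $N^{\varphi N}$ summaries, each with at most $\beta N\log N$ prophecy bits, contains a summary with

$$\Omega\big(N^{2-\beta-\varphi}/\log^6N\big)$$

statements.

*Proof.* There are $N$ objects with one field $f$. The region sets $t_0:=0$, and then executes, for $v=1,\dots,N$,

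$$(\vec y_v,z_v):=h_v(\vec x_v,t_{v-1});\quad \mathit{get\_field}(t_v,z_v,f).$$

The methods $h_v$ are distinct, and the $\vec x_v$ and $\vec y_v$ are wired by $\Gamma$.

Suppose that every summary has at most $S$ statements. We may assume $S\le N^2$. The number of cases is at most $C=N^{(\beta+\varphi)N}\le N^N$.

Choose $X$ and the initial cell contents $H(1),\dots,H(N)$ independently and uniformly. All variables start at 0. Each permutation $a=(a_1,\dots,a_N)$ of $[N]$ defines a planting in which site $v$ returns the reference $a_v$. The last argument of $q_v$ is then $H(a_{v-1})$, or 0 if $v=1$. Lemma 5.4(a) gives $S\ge N$. We will show that a small cover cannot serve all these permutations.

*Step 1: the calls occur almost in order.* Call $a$ *typical* if every case that accepts its planting has $\mathrm{back}(\prec)\le N$. The bound in Lemma 5.4(b) is at most $N$, so each $a$ is typical with probability at least $7/8$. By Markov's inequality, with probability at least $3/4$, at least half of the permutations are typical.

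For each typical $a$, select an accepting case. Let $p(v)$ be the position of its first statement that makes $q_v$. By Corollary 5.3(b), $p$ is increasing outside a set $U$ with $|U|\le8N/Z$.

Call $v<N$ a *link* if neither $v$ nor $v+1$ lies in $U$. At most $16N/Z+1$ sites are not links. For a link $v$, let $T_v$ be the least power of two greater than $p(v+1)-p(v)$. The intervals $[p(v),p(v+1))$ of distinct links are disjoint, so

$$\sum_{v\text{ a link}}T_v\le2S.\tag{3}$$

The *outline* of $a$ consists of the selected case, the set $U$, the values $a_v$ at all non-links, and the numbers $T_v$. Since $N^{1/Z}\le e$, the number of outlines is at most

$$C\cdot2^N\cdot N^{16N/Z+1}\cdot(2\log N+1)^N=C\cdot\big(O(\log N)\big)^N.\tag{4}$$

*Step 2: each link has a list of candidates.* Let $v$ be a link. Given $X$ and $H$, the outline and the prefix $a_1,\dots,a_{v-1}$ determine $q_v$. They also determine $q_u$ and its planted result whenever $u<v$ or $u\in U$. For $u\in U$, this holds because neither $u$ nor $u-1$ is a link.

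For $\alpha\in[N]$, define an interpretation $J_\alpha$ as follows. It gives the planted result on $q_u$ when $u<v$ or $u\in U$. It returns $(X_v,\alpha)$ on $q_v$, and zeros elsewhere.

The interpretation $J_{a_v}$ differs from the planted one only at calls $q_u$ with $u>v$ and $u\notin U$. None of these is made before position $p(v+1)$. So the run under $J_{a_v}$ agrees with the planted run up to and including the arguments of statement $p(v+1)$. Furthermore, the runs under all the $J_\alpha$ agree until they first make $q_v$, which they do at position $p(v)$.

The *window* of $v$ consists of the $T_v$ statements starting at $p(v)$, truncated at the end of the case. Let $\Lambda$ be the set of objects $r$ such that, under some $J_\alpha$, a call in the window has last argument $H(r)$. Given $X$ and $H$, this set depends only on the outline and the prefix. It contains $a_v$, because the window includes statement $p(v+1)$.

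*Step 3: all lists are short.* We claim that, with probability more than $3/4$, every list arising in this way satisfies $|\Lambda|<6dT$, where $T$ is the length of its window.

Suppose that $k=|\Lambda|\ge6dT$. We describe $k$ words of $H$ to a decoder that knows only $X$, $T$ and $k$. The decoder runs the window for $\alpha=1,\dots,N$ in turn. The description has three parts.

- *The text of the window.* Operands defined outside the window, including words of the initial store, are replaced by their values, which do not depend on $\alpha$. A statement has an operator or method and at most $d+1$ operands. Each operand is a constant or the index of a variable defined in the window. Each of these items fits in $w+1$ bits, so this part takes at most $T(d+2)(w+1)\le2Tdw$ bits.

- *The other planted calls that are reached.* Consider each $q_u\ne q_v$, with $u<v$ or $u\in U$, that some run makes in the window. Record $a_u$ and the first pair $(\alpha,\text{statement})$ at which the call occurs. For $u\ge2$, this occurrence shows that $a_{u-1}\in\Lambda$. As $a$ is a permutation, there are at most $k+1$ such records.

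- *The predictions.* For each $r\in\Lambda$, record $r$ and a pair $(\alpha,\text{statement})$ at which $H(r)$ is the last argument.

This description lets the decoder reproduce all $N$ runs of the window. The first statement identifies $q_v$, to which the decoder answers $(X_v,\alpha)$. It learns every other relevant $q_u$ at the recorded first occurrence, where the method identifies $u$. From then on it answers that call with $(X_u,a_u)$. It answers all remaining calls with zeros. Finally, it reads off the contents of $k$ distinct cells.

There are at most $3k$ records, each of at most $5\log N$ bits. The total length is therefore at most

$$2Tdw+15k\log N\le wk/3+wk/2=5wk/6.$$

Since $H$ is independent of $X$, a fixed string predicts $k$ distinct cells correctly with probability at most $2^{-wk}$. For fixed $T$ and $k$, some string of at most this length succeeds with probability at most $2^{1-wk/6}\le2^{1-w}$. Summing over $T\le N^2$ and $k\le N$ gives less than $1/4$. This union bound ranges over all descriptions, so it covers all cases, outlines and prefixes at once. The claim follows.

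*Step 4: counting.* Fix $X$ and $H$ for which Steps 1 and 3 both succeed. Given an outline, choose $a_1,a_2,\dots$ in turn. There is one choice at a non-link, and there are fewer than $6dT_v$ choices at a link $v$. Set $T_v=1$ at non-links. By (3) and the inequality of arithmetic and geometric means, an outline belongs to at most

$$(6d)^N\Big(\frac{2S+N}N\Big)^N\le\Big(\frac{18dS}N\Big)^N$$

typical permutations. Together with (4), this gives

$$N!/2\le N^{(\beta+\varphi)N}\Big(O\Big(\frac{dS\log N}N\Big)\Big)^N.$$

Taking $N$-th roots and using $d=\Theta(\log^5N)$ proves the theorem. ∎

An array with a symbolic index is an instance of this model, with one object per element. Thus the case $\beta=\varphi=0$ also applies to the array transformation sketched in [1].

## 7 $TR_I$: Method Inlining for Symbolic Receivers

We now allow the whole grammar. The region comes with *call bounds*: no execution, under any interpretation, calls method $h$ more than $k_h$ times. Put $K=\sum_hk_h$, and assume $K\ge2$. In this section, $n$ also bounds the total number of arguments and results in $k_h$ copies of every method $h$. Let $A$ be the number of argument positions in the text of the region, not counting receivers.

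The schedule comes from the following form of Valiant's labelling.

**Lemma 7.1.** Let $L\ge1$ and $0\le\rho\le1/2$. Consider a multigraph on $\{0,\dots,2^L-1\}$ whose edges go from smaller to larger vertices. It has a labelling $\ell$ with at most $4L^22^{(1-2\rho)L}$ linearly ordered labels such that at most a fraction $\rho$ of the edges $u\to v$ have $\ell(u)\ge\ell(v)$.

*Proof.* Let $k=\max(0,\lfloor2\rho L\rfloor-1)$, so that $k\ge2\rho L-2$. If $k=0$, use the identity labelling.

Otherwise, write vertices in binary, most significant bit first. Choose a uniformly random cyclic interval of $k$ bit positions. It consists of one or two runs of consecutive positions. Replace each run by a symbol in $[L]$, chosen independently and uniformly for each value of the prefix that ends with that run. Order the resulting strings lexicographically. There are at most $L^22^{L-k}$ of them.

Consider the first bit in which the endpoints of an edge $u\to v$ differ. If it lies outside the interval, then $\ell(u)<\ell(v)$. If it lies in a run, the two labels agree before that run and receive independent symbols for it. The edge therefore fails with probability at most

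$$\frac kL\cdot\frac{1+1/L}2\le\frac{k+1}{2L}\le\rho.$$

Some outcome is no worse than the expectation. ∎

Fix $\rho\in[0,1/2]$ and $\varphi\in[0,1]$, and put

$$L=\lceil\log K\rceil,\qquad t=\lceil4L^22^{(1-2\rho)L}\rceil,\qquad G=\lfloor K^\varphi\rfloor,\qquad\tau=\lceil t/G\rceil.$$

A *slot* is a pair $(h,i)$ with $1\le i\le k_h$. There are $G\tau$ *rounds*, divided into $G$ groups of $\tau$ rounds. The transformation has three steps.

1. **Fork.** The cover has one summary for each map from slots to groups.

2. **Evaluate.** The summary proceeds round by round. In each round it makes one call of $h$ for each slot $(h,i)$ mapped to that round's group. We call these $K\tau$ calls the *pool*. Their arguments are sinks and their results are sources. Before the pool come further sources: the initial store, the constants of the region, and $\lfloor\rho A\rfloor$ prophecy words. Control prophecy supplies $A$ pairs of a sink and a source. One lookup turns these pairs into names, and Lemma 4.3 connects the ports.

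3. **Replay.** Control prophecy also selects a pool call for every call site, and a source for every field read. Batched lookups fetch the method, arguments and results of each selected call, and the value of each selected source. An invalid selection fetches a method identifier that matches no method. The region is then linearized, with the fetched values serving as the results of its calls and reads.

The constraint has two parts. First, at each active call site, the fetched method must be the one that the site calls, and the fetched arguments must equal the current arguments. All dispatch-table queries are answered by one lookup at the end.

Second, each active read must have received the correct value. To check this, apply Lemma 4.2 to the initial cells as writes, then the accesses in text order, then one final read of each cell. Inactive accesses use a dummy key. The final reads and the current variable words form the final store.

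### 7.1 The Inlining Transformation is Exact

**Theorem 7.2.** For a region with valid call bounds, $TR_I$ produces an exact cover with at most $K^{\varphi K}$ summaries. Each has at most $\rho Aw+O(n\log n)$ prophecy bits, contains

$$O\big(K+K^{2-2\rho-\varphi}\log^2K\big)$$

calls, and has size $O\big(n(1+K^{1-2\rho-\varphi})\log^5n\big)$.

*Proof.* Suppose that a case accepts. We show by induction along the text that its guards, current variable words and active writes agree with the concrete execution. Only active reads and calls need an argument.

A read receives the latest earlier value written to its cell, by the second part of the constraint. A call site receives the results of a pool call with the same method and arguments, by the first part. These results are correct however the pool obtained its arguments. Hence the final store is correct.

Conversely, fix a concrete execution, and number its at most $K$ calls in order, starting from 0. Every word held in a variable or cell is a copy of an initial word, a constant, or a result of an executed call. Call this the *origin* of the word. For each argument of call $v$ whose origin is a result of call $u$, draw an edge $u\to v$. There are at most $A$ edges, since the region is loop-free.

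Apply Lemma 7.1, and identify the labels with rounds in increasing order. Give the $i$-th executed call of $h$ the slot $(h,i)$. Choose a summary that maps the slot of each executed call $v$ to the group containing round $\ell(v)$. Represent $v$ by the pool call for that slot and round.

Route each argument from its origin, unless it belongs to an edge with $\ell(u)\ge\ell(v)$. There are at most $\lfloor\rho A\rfloor$ such arguments. Route each of them from its own prophecy word, set to the true value. By induction on rounds, every representative receives its true arguments and returns its true results. In the replay, select these representatives and the origins of the values read. This case accepts.

There are $G^K$ summaries. The control prophecy consists of $O(n)$ numbers of $O(\log n)$ bits. The pool has $K\tau$ calls and there are $O(n\tau)$ ports, where $\tau=O(1+K^{1-2\rho-\varphi}\log^2K)$. Lemmas 4.2 and 4.3 give size $O(n\tau\log^3n)$. ∎

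### 7.2 The Inlining Transformation is Optimal

**Theorem 7.3.** Fix a constant $\kappa\ge0$. For all large $N$ there is a region with $K=N$ and $n=\Theta(N\log^5N)$ that has the following property for all $w\ge\log^2n$, $\rho\in[0,1/2]$ and $\varphi\in[0,1]$. Every exact cover with at most $N^{\varphi N}$ summaries, each with at most $\rho Aw+\kappa n\log n$ prophecy bits, contains a summary with

$$\Omega\big(N+N^{2-2\rho-\varphi}/\log N\big)$$

calls. The implied constant depends only on $\kappa$.

*Proof.* Take the region of Section 2.2, wired by $\Gamma$. It has $N$ objects, and object $r$ implements `run` by its own method, with $d$ arguments and $2d$ results. The `used` flags ensure that every method is called at most once. Thus $K=N$, $A=Nd$ and $n=\Theta(Nd)$.

Suppose that every summary has at most $S$ calls. We may assume $S\le N^2$.

Each permutation $\sigma$ of $[N]$ defines a planting in which $z_v=\sigma(v)$ and all other initial words are 0. Site $v$ then calls the method of object $\sigma(v)$. Lemma 5.4(a) gives $S\ge N$. By Lemma 5.4(b), for each $\sigma$ there are a choice of $X$ and an accepting case whose order satisfies

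$$\mathrm{back}(\prec)\le B:=\frac{\rho Ndw+\kappa n\log n+3N\log N+3}{w}=\rho Nd+O(Nd/Z).$$

The last estimate uses $w\ge\log^2n$. Since $Z\le\ln N+1$, Corollary 5.3(a) bounds the number of such orders by

$$e^{2\rho ZN+O(N)}(20\ln N)^N=N^{2\rho N}\big(O(\log N)\big)^N.$$

Associate three objects with $\sigma$: the summary to which its case belongs, the set of the $N$ calls at which the $q_v$ first occur, and the order $\prec$. The set and the order determine which call belongs to each site $v$. The text of the summary names the method of that call, and the method identifies $\sigma(v)$. So the triple determines $\sigma$, and

$$N!\le N^{\varphi N}\binom SN\,N^{2\rho N}\big(O(\log N)\big)^N.$$

Using $N!\ge(N/e)^N$ and $\binom SN\le(eS/N)^N$, we obtain $S=\Omega(N^{2-2\rho-\varphi}/\log N)$. ∎

## 8 Limitations

**Opaque methods.** The lower bounds apply to transformations that work for every method body. A tool may do better by reasoning about particular bodies. For explicit, efficiently computable bodies, comparable bounds would be superlinear circuit lower bounds, which are not known.

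**Language.** Regions have no loops, allocation or exceptions, and side effects must appear as field statements. The hard regions use methods with $\Theta(\log^5N)$ arguments and results. We do not determine the exponents for constant arity. The inlining transformation must be given valid call bounds.

**Cost measure.** Summaries may not use a theory of arrays or fresh function symbols, which would pass the elimination of the heap on to the solver. The summaries of a cover may overlap. Our bounds concern size, paths and prophecy, and do not predict solver time.

## 9 Conclusion

For loop-free regions with pure, opaque methods, the requirement of concrete references can be removed from both field elimination and inlining. Under the stated word sizes and call bounds, we have determined the worst-case cost of doing so. Heap segmentation is optimal for fields, with exponent $2-\beta-\varphi$. Checked out-of-order evaluation is optimal for virtual calls, with exponent $\max(1,2-2\rho-\varphi)$. Any polynomial improvement must exploit the method bodies, further structure of the region, or a richer summary language.

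## References

1. S. Hussein, S. McCamant, K. OBrien, K.-B. Hou, M. Whalen, V. Sharma. A formal semantics for Java symbolic evaluation using large-block encoding. Technical report, arXiv:2608.04513, 2026.
2. V. Sharma, S. Hussein, M. Whalen, S. McCamant, W. Visser. Java Ranger: statically summarizing regions for efficient symbolic execution of Java. ESEC/FSE 2020.
3. T. Avgerinos, A. Rebert, S. K. Cha, D. Brumley. Enhancing symbolic execution with veritesting. ICSE 2014.
4. V. Kuznetsov, J. Kinder, S. Bucur, G. Candea. Efficient state merging in symbolic execution. PLDI 2012.
5. S. Porncharoenwase, L. Nelson, X. Wang, E. Torlak. A formal foundation for symbolic evaluation with merging. POPL 2022.
6. T. Kapus, C. Cadar. A segmented memory model for symbolic execution. ESEC/FSE 2019.
7. A. Lal, S. Qadeer. DAG inlining: a decision procedure for reachability-modulo-theories in hierarchical programs. PLDI 2015.
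8. M. Abadi, L. Lamport. The existence of refinement mappings. Theoretical Computer Science, 1991.
9. A. Lal, T. Reps. Reducing concurrent analysis under a context bound to sequential analysis. CAV 2008.
10. Y. Gurevich, S. Shelah. Nearly linear time. Logic at Botik, 1989.
11. E. Ben-Sasson, A. Chiesa, D. Genkin, E. Tromer. Fast reductions from RAMs to delegatable succinct constraint satisfaction problems. ITCS 2013.
12. J. Alwen, B. Chen, K. Pietrzak, L. Reyzin, S. Tessaro. Scrypt is maximally memory-hard. EUROCRYPT 2017.
13. D. Heath, V. Kolesnikov, R. Ostrovsky. Tri-state circuits: a circuit model that captures RAM. CRYPTO 2023.
14. D. Kleitman, D. Kwiatkowski. A lower bound on the length of a sequence containing all permutations as subsequences. Journal of Combinatorial Theory A, 1976.
15. P. Erdős, R. Graham, E. Szemerédi. On sparse graphs with dense long paths. Computers and Mathematics with Applications, 1975.
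16. L. Valiant. Graph-theoretic arguments in low-level complexity. MFCS 1977.
17. J. Alwen, J. Blocki, B. Harsha. Practical graphs for optimal side-channel resistant memory-hard functions. CCS 2017.
18. J. Blocki, M. Cinkoske. A new connection between node and edge depth robust graphs. ITCS 2021.
19. I. G. Macdonald. Symmetric Functions and Hall Polynomials, second edition, Section III.1. Oxford, 1995.
20. C. Dwork, M. Naor, H. Wee. Pebbling and proofs of work. CRYPTO 2005.
21. F. Ergün, S. Kannan, R. Kumar, R. Rubinfeld, M. Viswanathan. Spot-checkers. Journal of Computer and System Sciences, 2000.
22. K. Batcher. Sorting networks and their applications. AFIPS Spring Joint Computer Conference, 1968.
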